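# Optimal Confidence Radii for (Multinomial) Logistic Bandits via Relative Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for logistic bandits keep every parameter whose loss is within $\beta_t^2$ of the minimum. Lee, Yun and Jun (2024a) obtained a valid $\beta_t^2$ from a worst-case online regret bound, and later work reduced it to $\frac12\log t$ per parameter. We show that this is still too large, and we determine the optimal value. For the logistic loss in dimension $d$ with norm bound $S$, it is $\frac{d-1}{2}\log(1+\frac{S^2t}{4d^2})+\log\frac1\delta$, up to additive $O(d)$ and doubly logarithmic terms. For the multinomial loss with $K+1$ outcomes, the saving is an unbounded factor. The optimal coefficient of $\log t$ is exactly $q(d-q)/2$ with $q=\min\{K,\lfloor d/2\rfloor\}$, in place of $dK/2$, so it is at most $d^2/8$ for every $K$. The remaining terms $dK$ and $d\sqrt K S$ in our radius are also necessary. Our upper bounds hold uniformly over time, and our lower bounds hold at a single fixed time.

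| Loss | Result | Main terms of $\beta_t(\delta)^2$ |
|---|---|---|
| Logistic | Lee et al. (2024a) | $10d\log(e+\frac{St}{4d})+O(S)\log\frac1\delta$ |
| | Lee et al. (2024b) | $d\log\frac{St}{d}+\log\frac1\delta$ |
| | Gaussian mixture (Kakade and Ng, 2004; Clerico et al., 2025) | $\frac d2\log(1+\frac{S^2t}{4d^2})+\log\frac1\delta$ |
| | **Theorems 1 and 2 (upper and lower)** | $\frac{d-1}2\log(1+\frac{S^2t}{4d^2})+\log\frac1\delta$ |
| Multinomial | Lee et al. (2024a) | $5d(K+1)\log t+O(\sqrt KS)\log\frac1\delta$ |
| | Gaussian mixture | $\frac{dK}2\log t+\log\frac1\delta$ |
| | **Theorem 3 (lower bounds in Theorem 4)** | $\frac{q(d-q)}2\log t+\log\frac1\delta+O(dK+d\sqrt KS)$ |

*Table 1: Squared radii valid under adaptive sampling, for $S\ge1$. The multinomial rows omit the dependence on $d,K,S$ inside logarithms.*

## 1 INTRODUCTION

Logistic bandits (Faury et al., 2020) model repeated decisions with binary feedback, such as whether a user accepts a recommendation. Multinomial logistic (MNL) bandits (Amani and Thrampoulidis, 2021) allow several possible responses. In both models, an optimistic learner maintains a confidence set for the unknown parameter and plays the arm with the highest plausible reward.

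Since Abeille et al. (2021), a standard choice has been a sublevel set of the negative log-likelihood $\mathcal L_t$:
$$\mathcal C_t(\delta)=\{\theta:\|\theta\|\le S,\ \mathcal L_t(\theta)-\mathcal L_t(\widehat\theta_t)\le\beta_t(\delta)^2\}.\tag{1}$$
This set is convex, and the only thing left to choose is its radius.

Theorem 1 of Lee et al. (2024a) gives $\beta_t^2=O(d\log(St)+S\log\frac1\delta)$. Their method, regret-to-confidence-set conversion (R2CS), uses the regret bound of an online learner (Foster et al., 2018) without running it. Lee et al. (2024b) removed the polynomial factor of $S$. Clerico et al. (2025) and Kirschner et al. (2025) showed that any log-loss regret bound, plus $\log\frac1\delta$, is a valid squared radius. With the Gaussian mixture of Kakade and Ng (2004), this gives the best deterministic radius that we know of:
$$\beta_t(\delta)^2=\frac d2\log\Big(1+\frac{S^2t}{4d^2}\Big)+\frac d2+\log\frac1\delta .\tag{2}$$
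The same calculation for the MNL loss has leading term $\frac{dK}2\log t$. A better worst-case regret bound cannot reduce these coefficients, because every forecaster pays asymptotically $\frac12\log t$ per parameter (Rissanen, 1984). We ask whether the confidence set must pay this too.

**Contributions.** It need not. We bound the regret by a fixed term plus a small multiple of the excess loss of the true parameter, and call this a *relative* regret bound. Such a bound can be smaller than the minimax regret and still yields a confidence set.

- For the logistic loss, we replace $d$ by $d-1$ in the leading term of (2) (Theorem 1). We prove that the result is optimal up to additive $O(d)$ and doubly logarithmic terms (Theorem 2).
- For the MNL loss, we replace $dK$ by $q(d-q)\le d^2/4$ (Theorem 3). This coefficient is exact, and the additive terms $dK$ and $d\sqrt KS$ are necessary (Theorem 4 and Corollary 5).

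The assumptions and the form of the set are those of Lee et al. (2024a), so the new radii can be used directly in optimistic algorithms based on (1). Our results concern the confidence sets, and we do not claim a new polynomial rate for bandit regret.

**Outline.** Section 2 defines the optimal radius. Sections 3 and 4 give the upper and lower bounds for the logistic loss. Section 5 treats the MNL loss, with proofs in Appendix B.

**Notations.** We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$, with no hidden logarithms, and $A\asymp B$ if also $B\lesssim A$. The Euclidean and Frobenius balls of radius $S$ are $\mathcal B^d(S)$ and $\mathcal B^{K\times d}(S)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|v\|_Q^2=v^\top Qv$.

## 2 PROBLEM SETTING

At time $t$, an arm $x_t$ is chosen and a reward $r_t\sim\mathrm{Bernoulli}(\mu(\langle x_t,\theta_\star\rangle))$ is observed, where $\mu(z)=(1+e^{-z})^{-1}$. A *policy* is any rule that chooses $x_t$ from the past and independent randomness. It represents the learner together with whoever supplies the arm-sets.

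**Assumption 1.** $x_t\in\mathcal B^d(1)$ for all $t\geq1$.

**Assumption 2.** $\theta_\star\in\mathcal B^d(S)$, where $S>0$ is known.

Let $\ell_s(\theta)=\log(1+e^{\langle x_s,\theta\rangle})-r_s\langle x_s,\theta\rangle$. Indexing by the number of observations, define
$$\mathcal L_t=\sum_{s=1}^t\ell_s,\qquad \widehat\theta_t\in\operatorname*{arg\,min}_{\mathcal B^d(S)}\mathcal L_t,\qquad \Lambda_t=\mathcal L_t(\theta_\star)-\mathcal L_t(\widehat\theta_t).$$
The set (1) contains $\theta_\star$ exactly when $\Lambda_t\le\beta_t(\delta)^2$. The *optimal squared radius* is therefore
$$B_t^\star(\delta)=\inf\{B:\ \mathbb P[\Lambda_t>B]\le\delta\text{ for every policy and every }\theta_\star\in\mathcal B^d(S)\}.$$
This definition asks for coverage at time $t$ only. A lower bound on $B^\star_t$ thus also applies to every deterministic radius that is valid uniformly over time.

## 3 OPTIMAL CONFIDENCE SET

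**Overview and Main Theorem.** Write $\lambda_t=\log(1+\frac{S^2t}{4d^2})$.

**Theorem 1 (Confidence Set for Logistic Loss).** *For $\delta\in(0,1)$, let*
$$A_t=\frac{d-1}2\lambda_t+\log\frac1\delta+\frac d2+2\log\log_2(4+4St)+3,\qquad \beta_t(\delta)^2=A_t+\log\big(2e(1+A_t)\big).$$
*Then $\mathbb P[\forall t\ge1,\ \theta_\star\in\mathcal C_t(\delta)]\ge1-\delta$ under every policy.*

For $d=1$, the squared radius grows as $\log\log t$ rather than $\log t$.

**Proof Sketch of Theorem 1.** A Bayesian forecaster pays $\frac12\log t$ for each direction in which it must locate $\widehat\theta_t$ to accuracy $t^{-1/2}$. Along the segment from $\widehat\theta_t$ to $\theta_\star$, much less accuracy is enough. By convexity, moving a fraction $\alpha$ of the way costs at most $\alpha\Lambda_t$, and $\Lambda_t$ is the quantity that we are bounding.

### 3.1 Complete Proof of Theorem 1

For a prior $\pi$, the Bayesian forecaster has regret
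$$\mathrm{Reg}^O(t)=-\log\int e^{-\mathcal L_t}\,d\pi-\mathcal L_t(\widehat\theta_t).$$
The forecaster is never run, so $\pi$ may depend on $\theta_\star$, as Clerico et al. (2025) point out. It may also put mass outside $\mathcal B^d(S)$. By Jensen's inequality, every distribution $\nu$ satisfies
$$\mathrm{Reg}^O(t)\le \mathbb E_\nu\mathcal L_t-\mathcal L_t(\widehat\theta_t)+\mathrm{KL}(\nu,\pi).\tag{3}$$
If $\pi$ is a mixture that gives weight $p$ to $\pi'$, then $\mathrm{KL}(\nu,\pi)\le\mathrm{KL}(\nu,\pi')+\log\frac1p$.

The following lemma holds for both the logistic and the MNL loss.

**Lemma 1 (Relative R2CS).** *Let $D>0$ and $\Gamma_t\ge0$. Suppose that for all $t$, all data with $\Lambda_t>D$, and all $\alpha\in(0,1)$,*
$$\mathrm{Reg}^O(t)\le\Gamma_t+D\log\tfrac1\alpha+\alpha\Lambda_t .$$
*Put $A_t=\Gamma_t+\log\frac1\delta$. With probability at least $1-\delta$, for all $t\geq1$,*
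$$\Lambda_t\le A_t+D\log\big(2e(1+A_t/D)\big).$$

*Proof.* The process $\int e^{\mathcal L_t(\theta_\star)-\mathcal L_t(\theta)}d\pi(\theta)$ is a mixture of likelihood ratios, so it is a nonnegative martingale with mean one. By Ville's inequality, with probability at least $1-\delta$ we have $\Lambda_t\le\mathrm{Reg}^O(t)+\log\frac1\delta$ for all $t$.

The claim is immediate if $\Lambda_t\le D$. Otherwise, put $y=\Lambda_t/D$ and $a=1+A_t/D$. Taking $\alpha=1/y$ gives $y\le a+\log y$. Since $\log y\le y/2$, we get $y\le2a$, and hence $y\le a+\log(2a)$. ∎

**Choosing the prior.** For $j\ge0$, let $R_j=2^{-j}S$. Let $c_0=0$, and let $c_j=\theta_\star$ for $j\ge1$. Take
$$\pi=\sum_{j\ge0}\frac{\pi_j}{(j+1)(j+2)},\qquad\pi_j=\mathcal N(c_j,R_j^2I/d).$$

Fix data with $\Lambda_t>1$, and put $\Delta=\widehat\theta_t-\theta_\star$ and $a=\|\Delta\|$. Since $\mathcal L_t$ is $t$-Lipschitz, $a>1/t$. Choose $j=0$ if $a>S/2$, and $j=\lfloor\log_2(S/a)\rfloor$ otherwise. In both cases:

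- the segment $[\theta_\star,\widehat\theta_t]$ lies within distance $R_j$ of $c_j$;
- $R_j<2a$;
- $j+2\le\log_2(4+4St)$.

**Bounding the loss.** Put $\tau^2=R_j^2/d$ and $\sigma^{-2}=\tau^{-2}+t/(4d)$. Let $\nu$ be the law of $\widehat\theta_t-V\Delta+G$. Here $V$ is uniform on $[0,\alpha]$, and $G$ is an independent centered Gaussian on $\Delta^\perp$ with covariance $\sigma^2I$.

Convexity gives $\mathcal L_t(\widehat\theta_t-V\Delta)\le\mathcal L_t(\widehat\theta_t)+\alpha\Lambda_t$. Since $\dot\mu\le1/4$ and $G$ is centered, Taylor's theorem then gives
$$\mathbb E_\nu\mathcal L_t-\mathcal L_t(\widehat\theta_t)\le\alpha\Lambda_t+t\sigma^2/8.\tag{4}$$

**Bounding the KL divergence.** The entropy of $\nu$ is $\log(\alpha a)+\frac{d-1}2\log(2\pi e\sigma^2)$, and $\mathbb E_\nu\|\theta-c_j\|^2\le R_j^2+(d-1)\sigma^2$. Hence
$$\mathrm{KL}(\nu,\pi_j)\le\log\frac{\sqrt{2\pi}\,\tau}{\alpha a}+\frac d2+\frac{d-1}2\Big(\log\frac{\tau^2}{\sigma^2}+\frac{\sigma^2}{\tau^2}-1\Big).\tag{5}$$

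**Completing the proof.** We have $\tau<2a$ and $\log(\tau^2/\sigma^2)\le\lambda_t$. The choice of $\sigma$ also gives
$$\frac{d-1}2\Big(\frac{\sigma^2}{\tau^2}-1\Big)+\frac{t\sigma^2}8\le\frac12.$$
Combining (3)–(5),
$$\mathrm{Reg}^O(t)\le\frac{d-1}2\lambda_t+\frac d2+2\log(j+2)+3+\log\frac1\alpha+\alpha\Lambda_t .$$
Lemma 1 with $D=1$ proves the theorem. ∎

## 4 MATCHING LOWER BOUND

### 4.1 The Optimal Radius

**Theorem 2 (Lower Bound for Logistic Loss).** *Let $S\ge1$, $\delta\le1/2$ and $t\ge\max\{4d\lambda_t^2,\,160\log\frac1\delta\}$. For $\theta_\star=0$, there is a policy under which, with probability at least $3\delta/2$,*
$$\Lambda_t\ge\frac{d-1}2\lambda_t+\log\frac1\delta-6d .$$

In this range, Theorems 1 and 2 give
$$\Big|B_t^\star(\delta)-\frac{d-1}2\log\Big(1+\frac{S^2t}{4d^2}\Big)-\log\frac1\delta\Big|\lesssim d+\log\log\frac{St}\delta .$$

**Comparison to Prior Work.** For fixed designs, Chardon et al. (2026) show that $d\log(et/d)+\log\frac1\delta$ is a valid squared radius for every $S$, and that this order is optimal for $d\ge3$. Theorem 2 shows that adaptive designs force a term $(d-1)\log S$. Thus the logarithmic dependence on $S$ left by Lee et al. (2024b) cannot be removed when $d\geq2$. The closest adaptive lower bound is due to Lattimore (2023), who shows that the order $d\log t$ is necessary for linear regression in continuous time.

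### 4.2 Proof Sketch of Theorem 2

When $\theta_\star=0$, the rewards are fair coins. We choose arms so that some parameter fits these coins well. Its first coordinate is fixed, and each other coordinate is built from successively smaller corrections. The first coordinate of the arm cancels the corrections made so far, so that new rewards act only on the remaining ones.

This refinement is modeled on the feedback code of Schalkwijk and Kailath (1966). Steering one extra coordinate by past noise is also the mechanism in Lattimore (2023).

### 4.3 Complete Proof of Theorem 2

We call $\sum_s(\ell_s(\theta_\star)-\ell_s(\theta))$ over a set of rounds the *gain* of $\theta$ in those rounds. The total gain of any $\theta\in\mathcal B^d(S)$, even one chosen after seeing the data, is at most $\Lambda_t$. Rounds with $x_s=0$ have zero gain.

We state the first lemma for vectors, because the MNL proof also uses it.

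**Lemma 2.** *Let $L\ge2$ and $g>0$. Put $\rho=\sqrt{1-1/L}$, $J=\lceil L(L-1)\rceil$ and $g_k=g\rho^{1-k}$. Let $\xi_1,\dots,\xi_J\in\mathbb R^q$ be independent and centered, with identity covariance. Define*
$$w_k=\frac1L\sum_{i<k}\frac{\xi_i}{g_i},\qquad w=w_{J+1},\qquad z_k=g_k(w-w_k).$$
*Then, with sums over $k\le J$:*

1. $\sum_k\big(\langle z_k,\xi_k\rangle-\frac12\|z_k\|^2\big)\ge\frac1{2L}\sum_k\|\xi_k\|^2$.
2. $\mathbb E\max_{k\le J+1}\|w_k\|^2\le\frac{4q}{Lg^2}$ *and* $\mathbb E\sum_k\|z_k\|^2\le qL$.
3. $J\le L^2$, $\ g_J^2\le e^Lg^2$ *and* $\sum_kg_k^2\le Le^Lg^2$.

*Proof.* We have $\rho z_{k+1}=z_k-\xi_k/L$ and $z_{J+1}=0$. Taking squared norms gives
$$\langle z_k,\xi_k\rangle-\tfrac12\|z_k\|^2=\tfrac{L\rho^2}2\big(\|z_k\|^2-\|z_{k+1}\|^2\big)+\tfrac1{2L}\|\xi_k\|^2 ,$$
and part 1 follows by telescoping.

Part 3 follows from $\log\rho^{-2}\le\frac1{L-1}$ and $\sum_{i\ge0}\rho^{2i}=L$. The same series gives $\mathbb E\|w\|^2\le q/(Lg^2)$ and $\mathbb E\|z_k\|^2\le q/L$. Doob's $L^2$ inequality and $J\le L^2$ now give part 2. ∎

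The next lemma is the classical change of measure of Wald (1945).

**Lemma 3.** *Let $\mathsf P,\mathsf Q$ be distributions on a finite set with $|\log(\mathsf Q/\mathsf P)|\le1$ and $I=\mathrm{KL}(\mathsf Q,\mathsf P)>0$. Let $\delta\le1/2$. For i.i.d. samples from $\mathsf P$, with probability at least $2\delta$, the running sum of $\log(\mathsf Q/\mathsf P)$ reaches $\log\frac1\delta-3$ within $\frac2I\log\frac1\delta$ steps.*

*Proof.* Let $h=\log\frac1\delta-3$. If $h\le0$, zero steps suffice. Otherwise, Wald's identity bounds the mean hitting time under $\mathsf Q$ by $(h+1)/I$. By Markov's inequality, the event has $\mathsf Q$-probability at least $1/2$. The likelihood ratio at the hitting time is at most $e^{h+1}$, so the event has $\mathsf P$-probability at least $e^{-h-1}/2\ge2\delta$. ∎

Under $\theta_\star=0$, the signs $\eta_s=2r_s-1$ are i.i.d. uniform under every policy. If $\langle x_s,\theta\rangle=2u$, the gain in round $s$ is
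$$\eta_su-\log\cosh u\ge\eta_su-u^2/2.\tag{6}$$
Put $c=S/4$ and $L=\log\frac{S^2t}{4096d^2}$, so that $\lambda_t=\log(1+1024e^L)$.

**First phase: fitting the noise.** Suppose that $L\ge2$, in which case $L\le\lambda_t\le L+7$. We use one copy of Lemma 2 for each $j=2,\dots,d$, with $q=1$ and $g^2=512d/(LS^2)$.

For each $j$, and for $k=1,\dots,J$ in turn, play the arm
$$\frac{g_k}{\sqrt{n_k}}\Big(e_j-\frac{w_k^{(j)}}ce_1\Big)$$
for $n_k=\lceil2g_k^2\rceil$ rounds. If its norm exceeds one, play $0$ instead. Let $\xi_k^{(j)}$ be the sum of the signs in this block, divided by $\sqrt{n_k}$. This is a policy, because $w^{(j)}_k$ depends only on earlier blocks. By part 3 of Lemma 2, its length is at most
$$dL^2+2dLe^Lg^2=dL^2+t/4\le t/2.$$

Let $\theta=2(c,w^{(2)},\dots,w^{(d)})$. By part 2 and Markov's inequality, $\sum_j\max_k|w_k^{(j)}|^2\le c^2$ with probability at least $7/8$. On this event, no arm is replaced by $0$ and $\|\theta\|\le S$. Moreover, $\langle x_s,\theta\rangle=2z_k^{(j)}/\sqrt{n_k}$ throughout block $(j,k)$. By (6) and part 1, the gain of $\theta$ is at least
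$$X=\frac1{2L}\sum_{j,k}(\xi_k^{(j)})^2 .$$

Each square has mean one and variance at most two. Hence $\mathbb EX\ge\frac{d-1}2(L-1)$ and $\operatorname{Var}X\le d/2$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ we have $\|\theta\|\le S$ and a gain of at least
$$\frac{d-1}2(\lambda_t-8)-2\sqrt d\ \ge\ \frac{d-1}2\lambda_t-6d+3.\tag{7}$$

If $L<2$, skip this phase and take $\theta=2ce_1$. Then $\lambda_t\le9$, so zero gain is already at least the right side of (7).

**Second phase: the confidence level.** Play $e_1/S$, whose inner product with $\theta$ is $1/2$. Apply Lemma 3 with $\mathsf P=\mathrm{Bernoulli}(1/2)$ and $\mathsf Q=\mathrm{Bernoulli}(\mu(1/2))$. Pinsker's inequality gives $I\ge1/40$.

Independently of the first phase, with probability at least $2\delta$, the additional gain reaches $\log\frac1\delta-3$ within $80\log\frac1\delta\le t/2$ rounds. Once it does, play $0$ until time $t$. Both phases succeed with probability at least $3\delta/2$, and adding their gains proves the theorem. ∎

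## 5 EXTENSION TO MNL BANDITS

**Problem Setting.** The parameter is now $\Theta_\star\in\mathcal B^{K\times d}(S)$. For $u\in\mathbb R^K$, set $u_0=0$ and define
$$m(u)=\log\sum_{k=0}^Ke^{u_k},\qquad\mu_k(u)=e^{u_k-m(u)}.$$
Arm $x_s\in\mathcal B^d(1)$ produces outcome $k\in\{0,\dots,K\}$ with probability $\mu_k(\Theta_\star x_s)$. We encode outcome $k\ge1$ as $y_s=e_k$ and outcome $0$ as $y_s=0$. The loss is $\ell_s(\Theta)=m(\Theta x_s)-\langle y_s,\Theta x_s\rangle$. The objects $\widehat\Theta_t$, $\Lambda_t$, $\mathcal C_t$ and $B_t^\star$ are defined as before, over the Frobenius ball. Throughout,
$$q=\min\{K,\lfloor d/2\rfloor\}.$$

**Optimal Confidence Set.** In this model, the saving can be much larger than one dimension.

**Theorem 3 (Confidence Set for MNL Loss).** *For $\delta\in(0,1)$, let*
$$A_t=\frac{q(d-q)}2\log(1+S^2t)+\log\frac1\delta+13dK+5d\sqrt KS+3\log\log_2\big(8(1+S)t\big),$$
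$$\beta_t(\delta)^2=A_t+\frac{dK}2\log\Big(2e\Big(1+\frac{2A_t}{dK}\Big)\Big).$$
*Then $\beta_t(\delta)^2\le 3A_t$, and $\mathbb P[\forall t\ge1,\ \Theta_\star\in\mathcal C_t(\delta)]\ge1-\delta$ under every policy.*

The proof is in Appendix B.1. Its idea is that a relative regret bound needs to approximate $\Delta x$, where $\Delta=\widehat\Theta_t-\Theta_\star$, only to a small *relative* error. Suppose that $\Delta$ has rank $i\le K$ and comparable nonzero singular values. Then only its kernel must be located to accuracy $t^{-1/2}$. The kernel ranges over a Grassmannian of dimension $i(d-i)$, which is largest at $i=q$.

### 5.1 Lower Bounds and the Optimal Radius

**Theorem 4 (Lower Bounds for MNL Loss).** *There is a universal constant $C$ such that the following hold for $d\ge2$, $S\ge1$, $\delta\le1/2$ and $t\ge(dK\log\frac e\delta)^C$.*

*(a)* $B_t^\star(\delta)\ge\frac{q(d-q)}2\big(\log t-5\log(dK\log t)\big)$.

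*(b)* $B_t^\star(\delta)\ge\max\{dK/6,\ \log\frac1\delta-3\}$.

*(c) If $d\ge C\log(2K)$ and $S\ge C\sqrt K\log(dK)$, then* $B_t^\star(\delta)\gtrsim d\min\{K\log t,\sqrt KS\}$.

The proof is in Appendix B.2.

**Corollary 5.** *Let $d\ge2$, $S\ge1$ and $\delta\le1/2$. For fixed $d,K,S,\delta$,*
$$\lim_{t\to\infty}\frac{B_t^\star(\delta)}{\log t}=\frac{q(d-q)}2 .$$
*Now let $t\ge(dKS\log\frac e\delta)^{C'}$, where $C'$ is a sufficiently large universal constant. If $K\le d$, or $S\le\sqrt K$, or the conditions of Theorem 4(c) hold, then*
$$B_t^\star(\delta)\asymp dK+d\min\big\{K\log t,\ d\log t+\sqrt KS\big\}+\log\frac1\delta.\tag{8}$$
*In all other cases, the upper bound in (8) still holds, and the lower bound holds with $\sqrt KS$ deleted.*

*Proof.* The limit follows from Theorems 3 and 4(a). The lower bounds in (8) follow from Theorem 4 and $q(d-q)\asymp d\min\{d,K\}$.

Theorem 3 gives the upper bound with the second entry of the minimum. For the first entry we use the argument of Lee et al. (2024b). In (3), let $\pi$ be uniform on the ball, and let $\nu$ be uniform on its image under contraction toward $\widehat\Theta_t$ by the factor $1/(St)$. Since $\mathcal L_t$ is $\sqrt2\,t$-Lipschitz, $\mathrm{Reg}^O(t)\le dK\log(St)+3$. Ville's inequality finishes the proof. ∎

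**Comparison to Prior Work.** The radius in Theorem 4 of Lee et al. (2024a), and those given by the later mixture arguments, are of order at least $dK\log t$. When $S\le\sqrt K$ and $K\ge d$, (8) shows that the optimal order is $dK+d^2\log t+\log\frac1\delta$. For fixed $\delta$, this is smaller by a factor of order $\min\{K/d,\log t\}$.

The term linear in $S$ is consistent with the $\mathrm{poly}(S)$-free bound of Lee et al. (2024b). It describes how the optimal radius rises to $dK\log t$ as $S$ grows to $\sqrt K\log t$.

## 6 CONCLUSION

We determined the optimal radius of the loss-based confidence set up to additive lower-order terms for the logistic loss, and found its exact leading coefficient for the MNL loss. In both cases the coefficient is strictly below what any worst-case online regret bound can certify.

We have not optimized the numerical constants. At moderate horizons, one should take the smaller of our radius and the Gaussian mixture radius, each at level $\delta/2$. The exact dependence on $S$ in the cases excluded from (8) remains open. So does the question of whether a particular bandit algorithm can use a smaller radius than the one required for all policies.

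## A FURTHER RELATED WORK

**Conversions and mixtures.** Building confidence sets from online regret goes back to Abbasi-Yadkori et al. (2012). The first step of Lemma 1 is the conversion in Theorem 2.2 of Clerico et al. (2025). What we add is the relative regret bounds to which it is applied. Mixing over scales goes back to Robbins (1970), and the Gaussian smoothing in (4) follows Kakade and Ng (2004). The determinant prior in Appendix B.1 resembles the singular value shrinkage priors of Matsuda and Komaki (2015).

**Linear regression.** Chen et al. (2026) show that dimension one is exceptional for scale-invariant self-normalized bounds. For $K$-output linear regression with isotropic noise, the order $dK+d\min\{d,K\}\log t$ can be obtained from the bound of Abbasi-Yadkori et al. (2011) and a standard net over output directions. That argument does not give the exact coefficient. It also relies on a common noise covariance, whereas the MNL covariance can change between arms by factors exponential in $S$.

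## B PROOFS - MULTINOMIAL LOGISTIC BANDITS

### B.1 Proof of Theorem 3

We first rescale the outcomes so that the curvature of the loss is controlled row by row. We then bound the normalizing constant of a determinant prior and apply Lemma 1.

For $b\in\{0,1,2,\dots\}^K$, put $b_0=0$ and
$$|b|=\sum_kb_k,\qquad\bar b=\frac{|b|}{K+1},\qquad\gamma_k=e^{-b_k},\qquad W=\operatorname{diag}(\gamma_1,\dots,\gamma_K).$$
With the convention $v_0=0$, define $Q=Q_b$ by
$$\|v\|_Q^2=\min_{c\in\mathbb R}\sum_{k=0}^K\gamma_k^2(v_k-c)^2,\qquad\text{that is,}\qquad Q=W^2-\frac{W^2\mathbf 1\mathbf 1^\top W^2}{1+\operatorname{tr}W^2}.$$
Then $0\prec Q\preceq W^2\preceq I$. The matrix determinant lemma gives $\det Q\ge e^{-2|b|}/(K+1)$.

Given the data, let $\Delta=\widehat\Theta_t-\Theta_\star$ and $\hat\mu_{s,k}=\mu_k(\widehat\Theta_tx_s)$. The *profile* of the data is $b_k=\lceil\|\widehat\theta_t^{(k)}\|+\|\theta_\star^{(k)}\|\rceil$, where the superscript denotes the $k$-th row. For every $s$ and $k$,
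$$|(\widehat\Theta_tx_s)_k|\le b_k,\qquad|(\Delta x_s)_k|\le b_k,\qquad|b|\le K+2\sqrt KS.\tag{9}$$
In particular, $\gamma_k\hat\mu_{s,0}\le\hat\mu_{s,k}\le\hat\mu_{s,0}/\gamma_k$.

**Lemma 4 (Curvature).** *If $b$ is the profile of the data, then $\sum_{s\le t}\hat\mu_{s,0}\|\Delta x_s\|_Q^2\le(2+\bar b)\Lambda_t$.*

*Proof.* First-order optimality gives $\langle\nabla\mathcal L_t(\widehat\Theta_t),\Theta_\star-\widehat\Theta_t\rangle\ge0$. The Bregman divergence of $m$ is a KL divergence, so
$$\Lambda_t\ge\sum_{s\le t}\mathrm{KL}\big(\mu(\widehat\Theta_tx_s),\mu(\Theta_\star x_s)\big).$$

Fix $s$, and let $v=\Delta x_s$ and $\phi(y)=e^y-1-y\geq0$. We have $\log(\mu_k(\Theta_\star x_s)/\hat\mu_{s,k})=c_0-v_k$ for some $c_0$ that does not depend on $k$. The $s$-th divergence therefore equals
$$\sum_{k=0}^K\hat\mu_{s,k}\,\phi(c_0-v_k)\ \ge\ \hat\mu_{s,0}\min_c\sum_{k=0}^K\gamma_k\,\phi(c-v_k).$$

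The minimizer satisfies $e^c=\sum_k\gamma_k/\sum_k\gamma_ke^{-v_k}$. Let $\bar\gamma$ be the average of $\gamma_0,\dots,\gamma_K$, so that $\bar\gamma\ge e^{-\bar b}$ by Jensen's inequality. By (9), $\gamma_k^2\le\gamma_ke^{-v_k}\le1$. The average of $\gamma_ke^{-v_k}$ thus lies in $[\bar\gamma^2,1]$. It follows that $e^c\in[\bar\gamma,1/\bar\gamma]$, and so $|c|\le\bar b$.

Finally, use the elementary inequality $\phi(y)\ge y^2/(2+|y|)$ together with
$$2+|c-v_k|\le2+\bar b+b_k\le(2+\bar b)/\gamma_k.$$
These show that the minimum above is at least $\|v\|_Q^2/(2+\bar b)$. ∎

**Lemma 5 (Volume).** *Let $N=\max\{d,K\}$. For $R>0$, integrating over $M\in\mathbb R^{K\times d}$,*
$$Z(R):=\int_{\|M\|\le R}\det(I_d+M^\top M)^{-K/2}\,dM\le e^{3dK}N^{-dK/2}(1+R^2)^{q(d-q)/2}\log(e+R).$$

*Proof.* Let $n=\min\{d,K\}$ and $\omega_k=2\pi^{k/2}/\Gamma(k/2)$. We use the Jacobian of the singular value decomposition (see Edelman and Rao, 2005): under Lebesgue measure, the singular values $s_1>\dots>s_n>0$ have density
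$$c_{n,N}\prod_is_i^{N-n}\prod_{i<j}(s_i^2-s_j^2),\qquad c_{n,N}=2^{-n}\prod_{i=1}^n\omega_i\,\omega_{N-n+i}.$$
Bounding $s_i^2-s_j^2$ by $s_i^2$ leaves $s_i$ with exponent $d+K-2i\ge0$. Hence
$$Z(R)\le c_{n,N}\prod_{i=1}^n\int_0^R(1+s^2)^{(d-2i)/2}\,ds .$$
There are three kinds of factors:

- For $i\le q$, the integral is at most $(1+R^2)^{(d-2i+1)/2}$, and $\sum_{i\le q}(d-2i+1)=q(d-q)$.
- At most one index has $d-2i=-1$. Its integral is $\operatorname{arsinh}R\le\frac\pi2\log(e+R)$.
- Every other index has $d-2i\le-2$, and its integral is at most $\frac\pi2$.

It remains to bound $(\pi/2)^nc_{n,N}$. Stirling's inequality gives $\omega_k\le\sqrt{k/\pi}\,(2\pi e/k)^{k/2}$. The function $k\mapsto(2\pi eN/k)^{k/2}$ increases on $[1,N]$, so
$$\omega_k\le\sqrt{N/\pi}\,(2\pi e)^{N/2}N^{-k/2}\qquad(k\le N).$$
The $2n$ indices of $\omega$ in $c_{n,N}$ sum to $nN+n$. Therefore
$$(\pi/2)^nc_{n,N}\le(\sqrt N/4)^n(2\pi e)^{nN}N^{-nN/2}\le e^{3nN}N^{-nN/2},$$
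where we used $\sqrt N/4\le1.1^N$. Since $nN=dK$, the lemma follows. ∎

**Choosing the prior.** For each $j\ge0$ and each $b$, use the coordinates $M=2^jQ_b^{1/2}(\Theta-\Theta_\star)$, and put $R_j=2+2^{j+2}S$. Under $\pi_{j,b}$, let $M$ have density
$$\det(I+M^\top M)^{-K/2}/Z(R_j)\qquad\text{on }\{\|M\|\le R_j\}.$$
The prior $\pi$ gives $\pi_{j,b}$ the weight $2^{-K-|b|}/((j+1)(j+2))$. These weights sum to one.

**Choosing $\nu$.** Fix the data and $\alpha\in(0,1)$. Let $b$ be the profile, and let $j=\lceil\log_4t\rceil$, so that $\sqrt t\le2^j\le2\sqrt t$. Put
$$\widehat M=2^jQ^{1/2}\Delta,\qquad\Sigma=I+\widehat M^\top\widehat M,\qquad\varepsilon^2=\frac{\alpha}{8N(2+\bar b)}\le\frac1{16N}.$$
A standard Gaussian matrix $G\in\mathbb R^{K\times d}$ has $\mathbb E\|G\|\le\sqrt K+\sqrt d$ (Vershynin, 2018, Theorem 7.3.1). The event $\|G\|\le4\sqrt N$ therefore has probability at least $1/2$. Let $\nu$ be the conditional law, given this event, of
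$$\Theta=\widehat\Theta_t+2^{-j}\varepsilon\,W^{1/2}G\,\Sigma^{1/2}.$$
By symmetry, $\nu$ has mean $\widehat\Theta_t$.

**Bounding the loss.** Fix $s$, and write $u=\widehat\Theta_tx_s$ and $\zeta=(\Theta-\widehat\Theta_t)x_s$. Before conditioning, $\zeta_k\sim\mathcal N(0,\varepsilon^2\gamma_kh_s)$ for $k\geq1$, where
$$h_s=4^{-j}x_s^\top\Sigma x_s\le\frac1t+\|\Delta x_s\|_Q^2\le1+\sum_k\gamma_k^2b_k^2\le2N .$$
Each of these variances is thus at most $1/8$.

The remainder $m(u+\zeta)-m(u)-\langle\nabla m(u),\zeta\rangle$ is nonnegative, so conditioning at most doubles its mean. Linear terms in $\zeta$ have mean zero both before and after conditioning. Writing $\mathbb E$ for the unconditioned expectation and using $\log y\le y-1$,
$$\begin{aligned}\mathbb E_\nu\ell_s-\ell_s(\widehat\Theta_t)&\le2\,\mathbb E\log\sum_{k=0}^K\hat\mu_{s,k}e^{\zeta_k}\le2\sum_{k=1}^K\hat\mu_{s,k}\big(e^{\varepsilon^2\gamma_kh_s/2}-1\big)\\&\le2\varepsilon^2h_s\sum_{k=1}^K\hat\mu_{s,k}\gamma_k\le2\varepsilon^2K\hat\mu_{s,0}h_s .\end{aligned}$$
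Summing over $s$ and applying Lemma 4,
$$\mathbb E_\nu\mathcal L_t-\mathcal L_t(\widehat\Theta_t)\le2\varepsilon^2K\big(1+(2+\bar b)\Lambda_t\big)\le1+\alpha\Lambda_t.\tag{10}$$

**Bounding the KL divergence.** Under $\nu$, we have $M=\widehat M+\varepsilon Q^{1/2}W^{1/2}G\Sigma^{1/2}$. The conditional density of $G$ is at most $2(2\pi)^{-dK/2}\le1$. The density of $M$ is therefore at most
$$\varepsilon^{-dK}(\det Q\det W)^{-d/2}(\det\Sigma)^{-K/2}.$$

On the support of $\nu$ we have $\varepsilon\|G\|\le1$, so $\|Mx\|\le2\|x\|_\Sigma$ for every $x$. It follows that $I+M^\top M\preceq5\Sigma$ and $\|M\|\le2(1+\|\widehat M\|)\le R_j$. The density of $\pi_{j,b}$ there is at least
$$5^{-dK/2}(\det\Sigma)^{-K/2}/Z(R_j).$$
The factor $\det\Sigma$ cancels in the ratio of the two densities, and we obtain
$$\begin{aligned}\mathrm{KL}(\nu,\pi)\le{}&\log Z(R_j)+\frac{dK}2\log\frac{40N(2+\bar b)}\alpha+\frac d2\big(3|b|+\log(K+1)\big)\\&+(K+|b|)\log2+2\log(j+2).\end{aligned}\tag{11}$$

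**Completing the proof.** Insert Lemma 5 into (11). The powers of $N$ cancel. We then use
$$1+R_j^2\le128(1+S^2t),\qquad q(d-q)\le dK,$$
$$\log(2+\bar b)\le\log2+\bar b/2,\qquad\log(K+1)\le K\log2,$$
and the fact that both $j+2$ and $\log(e+R_j)$ are at most $\log_2(8(1+S)t)$. With (3) and (10), these give
$$\begin{aligned}\mathrm{Reg}^O(t)\le{}&\frac{q(d-q)}2\log(1+S^2t)+3\log\log_2\big(8(1+S)t\big)+10dK+\frac52d|b|\\&+\frac{dK}2\log\frac1\alpha+\alpha\Lambda_t .\end{aligned}$$
By (9), $10dK+\frac52d|b|\le13dK+5d\sqrt KS$. Lemma 1 with $D=dK/2$ proves coverage. Finally, $\log(1+y)\le y$ gives $\beta_t(\delta)^2\le2A_t+dK\le3A_t$. ∎

### B.2 Proof of Theorem 4

To prove $B_t^\star(\delta)\ge y$, it suffices to exhibit a policy under which some parameter in the ball has gain at least $y$ with probability greater than $\delta$. Unused rounds are filled with the arm $0$. We take $C$ sufficiently large throughout.

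**Preliminaries for (a) and (b).** Take $\Theta_\star=0$, so that the outcomes are i.i.d. uniform under every policy. The matrix $H=\nabla^2m(0)$ has smallest eigenvalue $(K+1)^{-2}$.

For $i\le K$, let $U$ consist of the first $i$ columns of $H^{-1/2}$. Then $U^\top HU=I_i$ and $\|U\|\le2K$. The vectors $\eta_s=U^\top(y_s-\nabla m(0))$ are i.i.d. and centered, with identity covariance. They satisfy $\|\eta_s\|^2\le\|y_s-\nabla m(0)\|^2_{H^{-1}}=K$. If $\xi$ is the sum of $n\ge K^2$ of them divided by $\sqrt n$, then
$$\mathbb E\|\xi\|^2=i,\qquad\operatorname{Var}\|\xi\|^2\le2i+K^2/n\le3i.\tag{12}$$

We have $v^\top\nabla^2m(u)v=\min_c\sum_k\mu_k(u)(v_k-c)^2$ and $\mu_k(u)\le e^{2\|u\|}\mu_k(0)$. Hence $\nabla^2m(u)\preceq e^{2\|u\|}H$. By Taylor's theorem, if $\Theta x_s=Uz/\sqrt n$ throughout the $n$ rounds that define $\xi$, the gain of $\Theta$ in those rounds is at least
$$\langle z,\xi\rangle-\tfrac12e^{4K\|z\|/\sqrt n}\|z\|^2.\tag{13}$$

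**Proof of (a).** Take $i=q$, and set
$$c=\frac1{2K\sqrt{q+1}},\qquad g^2=\frac{32dq}{c^2},\qquad n=\Big\lfloor\frac t{d\log^2t}\Big\rfloor,\qquad L=\log\frac n{2g^2}.$$
For large $C$, we have $n\ge K^2$ and
$$2\le\log t-\log(512d^4K^2\log^2t)\le L\le\log t.$$

We use one copy of Lemma 2 for each $j=1,\dots,d-q$. In block $(j,k)$, play the arm
$$\frac{g_k}{\sqrt n}\big(-w_k^{(j)}/c,\ e_j\big)\in\mathbb R^q\times\mathbb R^{d-q}$$
for $n$ rounds, replacing it by $0$ if its norm exceeds one. Let $\xi_k^{(j)}$ be the normalized sum of the $\eta_s$ in that block. This takes at most $dL^2n\le t$ rounds. Define
$$\Theta=U\big[\,cI_q\mid w^{(1)},\dots,w^{(d-q)}\big].$$

By Lemma 2, (12), and the inequalities of Markov and Chebyshev, each of the following holds with probability at least $7/8$:
$$\sum_j\max_k\|w_k^{(j)}\|^2\le c^2,\qquad Y:=\sum_{j,k}\|z_k^{(j)}\|^2\le8dqL,$$
$$\frac1{2L}\sum_{j,k}\|\xi_k^{(j)}\|^2\ge\frac{q(d-q)}2(L-1)-\sqrt{6dq}.$$
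All three hold with probability at least $5/8$, and we work on that event.

Since $g_k^2\le n/2$, no arm is replaced by $0$. Also, $\|\Theta\|_F^2\le4K^2(q+1)c^2=1\le S^2$. In block $(j,k)$ we have $\Theta x_s=Uz_k^{(j)}/\sqrt n$. By (13) and part 1 of Lemma 2,
$$\Lambda_t\ge\frac{q(d-q)}2(L-1)-\sqrt{6dq}-\frac Y2\big(e^{4K\sqrt{Y/n}}-1\big).$$
The last term is at most one for large $C$, because $Y\le8d^2\log t$ and $n\ge t/(2d\log^2t)$. Since $dq\le2q(d-q)$, we obtain $\Lambda_t\ge\frac{q(d-q)}2(L-10)$. For large $C$, we also have $L-10\ge\log t-5\log(dK\log t)$. ∎

**Proof of (b).** If $dK<100$, the bound $dK/6$ follows from (a). Otherwise, take $i=K$ and play each $e_j\in\mathbb R^d$ for $n=\lfloor t/d\rfloor$ rounds. Let $\xi^{(j)}$ be the normalized sums, and put
$$\Theta=U[\xi^{(1)},\dots,\xi^{(d)}]/\sqrt n,\qquad Y=\sum_j\|\xi^{(j)}\|^2.$$
By (12), $|Y-dK|\le dK/2$ with probability at least $1-12/(dK)>1/2$. On this event, $\|\Theta\|_F\le2K\sqrt{Y/n}\le0.1$. By (13), the gain is at least $(1-e^{0.2}/2)Y\ge dK/6$.

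For the second bound, play $e_1$ and take $\Theta=e_1e_1^\top$. The log-likelihood ratio of each outcome lies in $[-1,1]$. The probability of outcome $1$ is $\frac e{K+e}$ under $\Theta$ and $\frac1{K+1}$ under $\Theta_\star$, and these differ by at least $\frac1{5K}$. By Pinsker's inequality and Lemma 3, with probability at least $2\delta$ the gain reaches $\log\frac1\delta-3$ within $25K^2\log\frac1\delta\le t$ rounds. From then on, play $0$. ∎

**Proof of (c).** A large $S$ lets an arm suppress all but two outcomes. We use this to run $K$ independent copies of the policy from Theorem 2.

Let $d'=\lfloor d/2\rfloor$. There are unit vectors $u_1,\dots,u_K\in\mathbb R^{d-d'-1}$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $K^2e^{-(d-d'-1)/8}<1$. Define the rows of $\Theta_\star$, and arms indexed by $k\le K$ and $\tilde x\in\mathcal B^{d'}(1)$, by
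$$\theta_\star^{(k)}=\frac S{2\sqrt K}(-1,u_k,0),\qquad x(k,\tilde x)=\Big(\frac12,\frac{u_k}2,\frac{\tilde x}{\sqrt2}\Big).$$
Then $\|\Theta_\star\|_F^2=S^2/2$ and $\|x(k,\tilde x)\|\le1$. At the arm $x(k,\tilde x)$, outcomes $0$ and $k$ have logit zero. Every other outcome has logit at most $-h$, where $h=S/(8\sqrt K)$.

Put $n=\lfloor\min\{t/K,\ e^h/(24K^2)\}\rfloor$. For large $C$, the hypotheses give
$$\log n\ge\tfrac12\min\{\log t,h\}\ge\tfrac C{16}\log(dK).\tag{14}$$
Theorem 2 therefore applies with dimension $d'$, norm bound $1$, horizon $n$ and $\delta=1/2$.

In phase $k=1,\dots,K$, run that policy for $n$ rounds, playing $x(k,\tilde x)$ whenever it requests $\tilde x$. Give it reward $1$ for outcome $k$ and reward $0$ for outcome $0$. For any other outcome, give it an independent fair coin. The rewards that it receives are then i.i.d. fair coins.

Let $\tilde\theta_k\in\mathcal B^{d'}(1)$ be the binary maximum likelihood estimate in phase $k$, and let $\Lambda^{(k)}\ge0$ be its binary gain. By Theorem 2 and (14), each $\Lambda^{(k)}$ is, with probability at least $3/4$, at least
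$$y:=\frac{d'-1}2\log\Big(1+\frac n{4d'^2}\Big)-6d'\gtrsim d\log n .$$
Markov's inequality, applied to the number of phases that fail, gives $\sum_k\Lambda^{(k)}\ge Ky/4$ with probability at least $2/3$. The probability that some phase $k$ sees an outcome outside $\{0,k\}$ is at most $K^2ne^{-h}\le1/24$. So with probability at least $5/8$, the sum is at least $Ky/4$ and no such outcome occurs.

On this event, let $\Theta$ have rows $\theta_\star^{(k)}+(0,0,\sqrt2\,\tilde\theta_k)$. Then $\|\Theta\|_F^2\le S^2/2+2K\le S^2$. In phase $k$, this parameter gives outcome $k$ the logit $\langle\tilde x,\tilde\theta_k\rangle$, and gives every outcome outside $\{0,k\}$ a logit at most $1-h$. Its loss in each round thus exceeds the binary loss of $\tilde\theta_k$ by at most $Ke^{1-h}$. The loss of $\Theta_\star$ in each round is at least $\log2$. Therefore
$$\Lambda_t\ge\sum_k\Lambda^{(k)}-K^2ne^{1-h}\ge\frac{Ky}4-1\gtrsim dK\min\Big\{\log t,\frac S{\sqrt K}\Big\}.\qquad∎$$
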